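# Reflection, Refraction, and Volume-Preserving Integrators of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo (RHMC) samples piecewise smooth densities by changing the momentum at each discontinuity. Afshar and Domke proved that it preserves volume when the boundaries are affine. Its energy error, however, is in general of first order in the step size $\epsilon$. We turn any splitting scheme, of any order $k$, into a reflecting and refracting integrator that is exactly reversible and volume preserving for piecewise Lipschitz boundaries. Suppose that the smooth pieces of the potential are bounded below and have bounded higher derivatives, and that $\epsilon$ is small. Then a step is defined almost everywhere and changes the energy by $O(\epsilon^k)$, uniformly in the boundaries and the number of collisions. For piecewise smooth boundaries, the integrator is also symplectic and of order $k$ at almost every state. On $n$-dimensional targets with bounded local interactions, $O(n^{1/(k-1)})$ steps per unit time give a high stationary acceptance rate ($k\ge2$). Every fixed composition of RHMC's updates needs $\Omega(\sqrt n)$ steps on one such target. The price is two scalar equations per collision, which we assume are solved exactly.

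## 1 Introduction

Hamiltonian Monte Carlo (HMC) proposes distant moves by integrating Hamilton's equations [12]. Its integrator has two jobs. Reversibility and volume preservation make the Metropolis test valid, and a small energy error makes the test succeed. On smooth targets, leapfrog does both, and needs about $n^{1/4}$ steps for a product of $n$ factors [3].

Truncation and piecewise priors make the energy discontinuous. Pakman and Paninski [14] treated piecewise Gaussian targets by solving the motion exactly. Afshar and Domke [1] removed the Gaussian restriction by placing reflection and refraction inside the leapfrog position step. Their main theorem says that the resulting method, RHMC, preserves volume for affine boundaries. But a collision typically costs an energy error of order $\epsilon$, although averages can remain second-order accurate [11]. Later samplers change the dynamics, using Laplace momenta [13] or a Jacobian correction [2].

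The closest work on the original dynamics is by Tao and Jin [17]. For general interfaces they give a first-order symplectic method, and methods of arbitrary order that are reversible but not symplectic. Their third-order symplectic method is restricted to one linear interface. For hard walls, collision integrators interrupt the step at an impact and conserve the true energy [10], a truncated modified energy [4], or a discrete energy [9]. The last choice is symplectic. We know of no earlier method that combines arbitrary order with an almost everywhere invertible, volume-preserving step for general reflecting and refracting boundaries.

This paper gives such a method. As in [4, 9], collisions conserve a numerical energy. The new ingredient is the choice of that energy: we use the explicit time-dependent Hamiltonian that a splitting scheme solves *exactly*. After a collision, the particle continues along the same time-dependent flow.

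Theorem 1 proves volume preservation and detailed balance for piecewise Lipschitz boundaries. Its proof also gives the theorem of [1] for these boundaries. Under derivative bounds, Theorem 2 shows that collisions do not lower the order of the scheme. Theorem 3 bounds the rejection rate for local and product targets. Theorem 4 shows that no fixed composition of RHMC's updates achieves these rates.

## 2 Exact Hamiltonian Dynamics with Boundaries

Write $z=(q,p)\in\mathbb R^{2n}$ and $R(q,p)=(q,-p)$. The target is $P(z)\propto e^{-H(z)}$, where $H=U(q)+K(p)$ and $K=|p|^2/2$. Expectations are taken under $P$.

Let $\Gamma\subset\mathbb R^n$ be closed, and let its complement be the disjoint union of open sets $\Omega_0,\dots,\Omega_m$. On $\Omega_0$, which may be empty, $U=+\infty$. For $i\ge1$ we have $U=U_i$ on $\Omega_i$, where $U_i\in C^\infty(\mathbb R^n)$. Put $H_i=U_i+K$ and $X=\bigcup_{i\ge1}\Omega_i\times\mathbb R^n$.

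Throughout, $\Gamma$ is *piecewise Lipschitz*. This means that its $(n-1)$-dimensional Hausdorff measure $\sigma$ is locally finite, and that outside a closed $\sigma$-null set $\Gamma_0$ it is locally a Lipschitz graph. It is *piecewise smooth* if these graphs are $C^\infty$. A point of $\Gamma\setminus\Gamma_0$ is *regular* if the graph is differentiable there. Almost every point is regular, by Rademacher's theorem. A regular point has a normal line and two sides, each contained in one region.

The exact motion follows $H_i$ inside $\Omega_i$. At the boundary, write $p=p_\parallel+\lambda\nu$, where $\nu$ is the unit normal pointing ahead. If $U$ jumps by $\Delta U$, then $\lambda$ becomes

$$\lambda'=\begin{cases}\sqrt{\lambda^2-2\Delta U}&\text{if }\lambda^2>2\Delta U,\\ -\lambda&\text{otherwise.}\end{cases}\tag{1}$$

RHMC applies (1) along the straight position step of leapfrog. The momentum on that segment approximates the true momentum at the middle of the step. At the collision time it is therefore off by order $\epsilon$.

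For quantitative statements about order $k$, we use the following condition, with operator norms.

**(A)** Each $U_i$ is nonnegative, and $\|\nabla^jU_i\|\le M$ for $2\le j\le k+2$.

If the target has bounded support, (A) can always be arranged by cutting off the $U_i$ far away and adding a common constant.

## 3 Splitting Dynamics as Exact Dynamics

In this section $V$ is one smooth potential and $H=V+K$. The time-$t$ flow of $K$ is the *drift* $q\leftarrow q+tp$. That of $V$ is the *kick* $p\leftarrow p-t\nabla V(q)$.

A *splitting scheme* $\Psi_s$ has $r$ stages. Stage $l$ runs the flow of $F_l\in\{K,V\}$ for time $c_ls$. The drift coefficients sum to one, as do the kick coefficients. The scheme has *order* $k$ if, for every smooth $V$, it differs from the exact flow by $O(s^{k+1})$. Leapfrog has order two, and schemes of every even order exist [18]. Both $\Psi_s$ and its inverse are explicit compositions of shears.

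Given $(s,z)$, put $z_r=z$, and obtain $z_{l-1}$ from $z_l$ by undoing stage $l$. Define

$$\tilde H(s,z)=\sum_{l=1}^r c_lF_l(z_l).\tag{2}$$

For leapfrog this reads

$$\tilde H=\tfrac12|u|^2+\tfrac12V(q)+\tfrac12V(q-su),\qquad u=p+\tfrac s2\nabla V(q).\tag{3}$$

It is classical that a symplectic integrator solves a time-dependent Hamiltonian system [16], and (2) is the standard composition formula [15]. We need the following estimates. From now on, $C$ denotes constants that depend only on $M$ and the scheme.

**Lemma 1.** *Let the scheme have order $k$.*

*(a) Each curve $s\mapsto\Psi_s(w)$ solves Hamilton's equations for $\tilde H(s,\cdot)$. Moreover $\tilde H(-s,Rz)=\tilde H(s,z)$, $\tilde H(0,\cdot)=H$, and $\partial_s^j\tilde H(0,\cdot)=0$ for $1\le j<k$.*

*(b) Suppose $\|\nabla^jV\|\le M$ for $2\le j\le k+2$, and put $\rho=1+|p|+|\nabla V(q)|$. For $|s|\le1$,*

$$|\partial_s\tilde H|\le C\min\{\rho^2,\ |s|^{k-1}\rho^{k+1}\},\tag{4}$$

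$$|H\circ\Psi_s-H|\le C|s|^{k+1}\rho^{k+2},\tag{5}$$

$$\rho\circ\Psi_s^{-1}+|\nabla_z\tilde H|\le C\rho,\qquad|\nabla_p\tilde H-p|\le C|s|\rho^2.\tag{6}$$

*Proof.* (a) Suppose $A_s$ and $B_s$ are generated by Hamiltonians $F$ and $G$. Since $A_s$ is symplectic, the chain rule shows that $A_s\circ B_s$ is generated by $F+G\circ A_s^{-1}$. Induction gives (2). Conjugation by $R$ changes $s$ to $-s$ in every stage, which gives the symmetry. The coefficient sums give $\tilde H(0,\cdot)=H$.

By the order condition, the vector field $(\partial_s\Psi_s)\circ\Psi_s^{-1}$ agrees with that of $H$ up to $O(s^k)$. So $\partial_s^j\tilde H(0,\cdot)$ is constant for $1\le j<k$. Its value at $(q,p)$ depends only on $V$ near $q$, so we may cut $V$ off to have compact support. Far from that support, $\tilde H=K$ for small $s$. Hence the constant is zero.

(b) Run the stages forward or backward from $z$. We claim that every intermediate state $(\bar q(s),\bar p(s))$ satisfies

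$$|\bar q-q|+|\bar p|+|\nabla V(\bar q)|\le C\rho,\qquad|\partial_s^j\bar q|+|\partial_s^j\bar p|\le C\rho^j\quad(1\le j\le k+1).$$

The first bound passes from stage to stage because $\nabla V$ is $M$-Lipschitz. Given the second bound at one stage, the chain rule yields $|\partial_s^j\nabla V(\bar q)|\le C\rho^j$. Leibniz's rule then gives the second bound at the next stage.

It follows that the $j$th derivatives of $K(\bar p)$ and $V(\bar q)$ are at most $C\rho^{j+1}$. The cases $j=1$ and $j=k$, with (a) and Taylor's theorem, give (4). The case $j=k+1$ and the order condition give (5).

The first bound in (6) follows because $|\nabla_z\tilde H|$ is the speed of the curve $\Psi_s(w)$ through $z$. Along that curve, $\nabla_p\tilde H-p=\dot q-p$ vanishes at $s=0$ and has derivative at most $C\rho^2$. This gives the second bound. ∎

## 4 Reflection and Refraction with Splitting Dynamics

Let $\Psi^i_s$ and $\tilde H_i$ be built from $U_i$, and set $\tilde H_0=+\infty$. During one step, a clock $s$ runs from $-\epsilon/2$ to $\epsilon/2$. In $\Omega_i$ the particle follows a curve $s\mapsto\Psi^i_s(w)$, with velocity $v_i=\nabla_p\tilde H_i$. We omit the index $i$ when it is that of the current region.

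Suppose the particle reaches a regular point $x$ from $\Omega_i$, with $\Omega_j$ ahead and momentum $p_\parallel+\lambda\nu$. Put

$$f(\xi)=\tilde H_i(s,x,p_\parallel+\xi\nu),\qquad g(\xi)=\tilde H_j(s,x,p_\parallel+\xi\nu),\qquad E=f(\lambda).$$

A transversal arrival has $f'(\lambda)=v_i\cdot\nu>0$. Then $\lambda$ is the right endpoint of a component $(\lambda^-,\lambda)$ of $\{f<E\}$.

**Collision rule.** If $0\in(\lambda^-,\lambda)$ and $g(0)<E$, *refract*: enter $\Omega_j$ and replace $\lambda$ by the least positive root of $g=E$. Otherwise *reflect*: stay on the same side and replace $\lambda$ by $\lambda^-$.

With $H_i$ in place of $\tilde H_i$, this is exactly (1).

A collision is *regular* if $x$ is regular, the arrival is transversal, and the new root exists and is simple. A step is *regular* if it starts and ends in $X$ and meets $\Gamma$ only in finitely many regular collisions. Let $\Phi$ map the initial state of a regular step to its final state.

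---

**Algorithm 1: Reflective HMC of order $k$**

**input:** current sample $q_0$, number of steps $L$, step size $\epsilon$

1. Draw $p\sim\mathcal N(0,I)$ and set $z\leftarrow z_{\rm old}\leftarrow(q_0,p)$.
2. Repeat $L$ times:
   - Let $i$ be the current region. Set $s\leftarrow-\epsilon/2$ and $w\leftarrow(\Psi^i_s)^{-1}(z)$.
   - While the position of $\Psi^i_t(w)$ lies in $\Gamma$ for some $t\in(s,\epsilon/2]$:
     - Set $s$ to the first such $t$, and $z\leftarrow\Psi^i_s(w)$.
     - Update $z$ and $i$ by the collision rule.
     - Set $w\leftarrow(\Psi^i_s)^{-1}(z)$.
   - Set $z\leftarrow\Psi^i_{\epsilon/2}(w)$.
3. If all steps were regular, return the position of $z$ with probability $\min\{1,e^{H(z_{\rm old})-H(z)}\}$. In all other cases return $q_0$.

---

For leapfrog the position follows a parabola, so affine boundaries are located by the quadratic formula. Under (A), equation (3) gives $f''\ge1-M\epsilon^2/8$, and likewise for finite $g$. For small $\epsilon$, the new momentum is thus a root of a strongly convex function of one variable.

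Reversibility is easiest to see from a symmetric description of the rule. A bounded component of $\{f<E\}$ or $\{g<E\}$ with simple endpoints has one endpoint whose velocity points toward $\Gamma$ and one whose velocity points away. The rule sends the first to the second. The only exception occurs when both sets contain $0$. The two components containing $0$ then exchange their outgoing endpoints. In particular, the rule is injective.

By Lemma 1(a), the substitution $(s,p)\mapsto(-s,-p)$ maps components to components, fixes $\xi=0$, and exchanges incoming with outgoing. It also maps free curves to free curves. So if $z(s)$ is a regular step, then so is $Rz(-s)$, and

$$\Phi R\Phi=R\quad\text{on the domain of }\Phi.\tag{7}$$

## 5 Volume Conservation

The proof in [1] computes a Jacobian. That route is closed here, since the normal of a Lipschitz boundary need not be continuous. Instead we adapt the flux argument for billiards [6], which also applies to refraction [5], to time-dependent motion.

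We consider runs over any clock interval $[s_0,s_1]$, with regularity defined as for a step. Lemmas 2–4 use only two facts:

- $\Psi^i_s$ is a smooth family of volume-preserving diffeomorphisms.
- Its position velocity is $\nabla_p\tilde H_i$, where $\tilde H_i$ is Borel and $C^1$ in $p$.

The tool is the area formula [8]. For a locally Lipschitz map $\Lambda$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and a Borel set $A$,

$$\int_A|\det D\Lambda|=\int\#\big(A\cap\Lambda^{-1}(y)\big)\,dy.$$

A *boundary state* $(s,x,\nu,p)$ has $s_0<s<s_1$, a regular point $x$, and a unit normal $\nu$ pointing out of a side that lies in some $\Omega_i$, $i\ge1$. It is *incoming* if $v_i\cdot\nu>0$ and *outgoing* if $v_i\cdot\nu<0$. On each side define

$$d\mu=|v_i\cdot\nu|\,ds\,d\sigma(x)\,dp.$$

A *start* is an outgoing state or an initial state in $\{s_0\}\times X$. An *end* is an incoming state or a final state in $\{s_1\}\times X$. On initial and final states, $\mu$ is Lebesgue measure.

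### 5.1 Free Flight

From a start, follow the free curve until it next meets $\Gamma$ or the clock reaches $s_1$. If the state reached is an end, call it the image of the start under $\theta$.

**Lemma 2.** *The map $\theta$ is defined $\mu$-almost everywhere, is injective, and preserves $\mu$.*

*Proof.* Give a state $(q,p)$ at time $s$ in region $i$ the *label* $(i,w)$, where $w=(\Psi^i_s)^{-1}(q,p)$. We claim that, for a Borel set $A$ of starts or of ends,

$$\mu(A)=\sum_i\int\#\{\text{states of }A\text{ with label }(i,w)\}\,dw.\tag{8}$$

For initial and final states this is volume preservation of $\Psi^i_s$. For boundary states, cover $\Gamma\setminus\Gamma_0$ by countably many Lipschitz patches $x=\gamma(y)$. On one side of a patch consider

$$\Lambda(s,y,p)=(\Psi^i_s)^{-1}(\gamma(y),p).$$

Wherever $\gamma$ is differentiable,

$$D\Lambda=(D\Psi_s^i)^{-1}\begin{pmatrix}-v_i&D\gamma&0\\-\dot p&0&I\end{pmatrix}.$$

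Thus $|\det D\Lambda|=|\det(v_i,D\gamma)|$, which is $|v_i\cdot\nu|$ times the surface element. The area formula gives (8).

The same formula shows that the labels of curves meeting a patch tangentially, at a nonregular point, or at time $s_1$ form a null set. The labels of curves meeting $\Gamma_0$ are also null. Indeed, they form a smooth image of $[s_0,s_1]\times\Gamma_0\times\mathbb R^n$, which has zero $2n$-dimensional Hausdorff measure. By (8), $\theta$ is defined almost everywhere.

Following the curve backward recovers the start, so $\theta$ is injective. It preserves labels, so by (8) it preserves $\mu$. ∎

### 5.2 Reflection and Refraction

Let $J$ map the incoming state of a regular collision to its outgoing state. Call the $\tilde H_i$ *coercive* if they tend to $+\infty$ as $|p|\to\infty$, for each $s\in[s_0,s_1]$ and each $q$.

**Lemma 3.** *The map $J$ is injective and preserves $\mu$. Almost every incoming state has $E\notin\{f(0),g(0)\}$. If the $\tilde H_i$ are coercive, then $J$ is defined almost everywhere.*

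*Proof.* Call $(s,x,p_\parallel,E)$ the *level* of a boundary state. With $(s,x,p_\parallel)$ fixed, the density of $\mu$ in the normal momentum is $|f'|$ on one side and $|g'|$ on the other. The one-dimensional area formula gives

$$\mu(A)=\int\#\{\text{states of }A\text{ at level }(s,x,p_\parallel,E)\}\,dE\,dp_\parallel\,d\sigma\,ds.\tag{9}$$

The map $J$ is injective by Section 4 and preserves levels. Hence it preserves $\mu$.

By (9), the states with $E\in\{f(0),g(0)\}$ are null. By Sard's theorem, so are those for which $E$ is a critical value of $f$ or $g$. At every other level, coercivity supplies the required root, and that root is simple. ∎

### 5.3 The Complete Dynamics

**Lemma 4.** *The map from initial to final states of regular runs is injective and preserves volume. For every Borel $h\ge0$,*

$$\int_X\sum_b h(b)\,dz\le\int_{\rm outgoing}h\,d\mu,\tag{10}$$

*where $b$ ranges over the outgoing states visited from $z$. If the $\tilde H_i$ are coercive, then almost every run is regular or visits an unbounded sequence of outgoing states.*

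*Proof.* The partial map $G=J\circ\theta$ is injective and preserves $\mu$. Its range contains no initial state. Hence, for initial states $z$ and $z'$, the equality $G^jz=G^{j'}z'$ forces $j=j'$ and $z=z'$.

On regular runs with exactly $j$ collisions, the final state is $\theta G^jz$. These maps preserve measure and have disjoint images, which proves the first claim. The images of the initial states under $G,G^2,\dots$ are also disjoint. Summing the integrals of $h$ over them gives (10).

Under coercivity, the states where $\theta$ or $J$ is undefined are null, and so are their preimages under these measure-preserving injections. Finally, bounded sets of outgoing states have finite $\mu$-measure. By (10), almost every run visits each ball only finitely often. Almost every run with infinitely many collisions is therefore unbounded. ∎

**Theorem 1.** *Let $\Gamma$ be piecewise Lipschitz, and take a splitting scheme of any order $k$.*

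*(a) For every $\epsilon>0$, the map $\Phi$ is injective, reversible and volume preserving on its domain. Algorithm 1 leaves the target invariant.*

*(b) Under (A), there is $\epsilon_0>0$, depending only on $M$ and the scheme, such that $\Phi$ is defined almost everywhere on $X$ for $\epsilon\le\epsilon_0$.*

*(c) If $\Gamma$ is piecewise smooth, then $\Phi$ is smooth and symplectic near almost every point of its domain.*

*Proof.* (a) Lemma 4 and (7) give the first sentence. They also show that $S=R\Phi^L$ is a volume-preserving involution of its domain. The measure $\min\{e^{-H(z)},e^{-H(Sz)}\}\,dz$ is therefore invariant under $S$. This is detailed balance for the Metropolis move. Resampling the momentum also preserves $P$.

(b) Put $Y=1+H$. A nonnegative function with $M$-Lipschitz gradient satisfies $|\nabla U_i|^2\le2MU_i$. So $\rho^2\le CY$, and (4) gives $|\partial_s\tilde H|\le C_1Y$. Take $\epsilon_0=\min\{1,1/C_1\}$. Then

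$$|\tilde H-H|\le\tfrac12C_1\epsilon Y\le\tfrac12Y\qquad(|s|\le\epsilon/2),$$

which implies coercivity.

Along a run, $\tilde H$ is unchanged by collisions and has derivative $\partial_s\tilde H$ between them. That derivative is at most $2C_1(1+\tilde H)$ in absolute value. After any finite number of regular collisions, Gronwall's inequality gives

$$Y(z(s))\le e^{4C_1\epsilon}\,Y(z(-\epsilon/2)).\tag{11}$$

This bounds the momentum. By (6) it bounds the velocity, and hence the position. Lemma 4 now gives (b).

(c) By Lemma 3, we may assume $E\notin\{f(0),g(0)\}$ at every collision. Nearby runs then meet the same smooth patches and take the same branches of the rule. Their collision times and roots depend smoothly on the initial state, by the implicit function theorem.

Consider the action $\int(p\cdot dq-\tilde H\,ds)$ of one flight as a function of the initial state of the run. By Hamilton's equations, its differential is the value of the form $p\cdot dq-\tilde H\,ds$ at the end of the flight minus its value at the start. Sum over flights. The terms at a collision cancel, because $\tilde H$ is conserved and the momentum jump is normal to $\Gamma$. The initial and final times are fixed. Hence $\Phi^*(p\cdot dq)-p\cdot dq$ is locally exact, and $\Phi$ is symplectic. ∎

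The lemmas also apply when every $\Psi_s^i$ is the straight drift and $\tilde H_i=H_i$. A run is then the position step of RHMC. Since kicks are shears, we obtain the theorem of [1] for a larger class of boundaries.

**Corollary 1.** *For piecewise Lipschitz boundaries, RHMC preserves volume on its regular runs. Almost every run is regular unless it escapes to infinity in phase space.*

## 6 Energy Conservation

From now on assume (A) and $\epsilon\le\epsilon_0$. Write $T=L\epsilon$ and $\Delta=H\circ\Phi^L-H$. Constants $C'$ may also depend on the target and on $T$, but not on $\epsilon$.

### 6.1 A Fixed Target

**Theorem 2.** *(a) Every regular step, with any number of collisions, satisfies*

$$|H(\Phi z)-H(z)|\le C\epsilon^kY(z)^{(k+1)/2}.$$

*If $N$ of $L$ regular steps contain a collision, then*

$$|\Delta(z)|\le Ce^{CT}\,Y(z)^{(k+2)/2}\,(T+N)\,\epsilon^k.\tag{12}$$

*(b) If $\sigma(\Gamma)<\infty$ and $U$ has finite moments of all orders under $P$, then $\mathbb E|\Delta|\le C'\epsilon^k$. The expected number of collisions is at most $C'$.*

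*(c) If $\Gamma$ is piecewise smooth and $T$ is fixed, then for almost every $z$, the state $\Phi^Lz$ differs from the exact solution at time $T$ by $O(\epsilon^k)$ as $L\to\infty$. Here the constant depends on $z$.*

*Proof.* (a) Collisions conserve $\tilde H$, so

$$H(\Phi z)-H(z)=\big[H-\tilde H(\tfrac\epsilon2,\cdot)\big](\Phi z)+\int_{-\epsilon/2}^{\epsilon/2}\partial_s\tilde H(s,z(s))\,ds+\big[\tilde H(-\tfrac\epsilon2,\cdot)-H\big](z).$$

By (4) and (11), each term is at most $C\epsilon^kY^{(k+1)/2}$ in absolute value.

A step without collisions goes from $\Psi_{-\epsilon/2}(w)$ to $\Psi_{\epsilon/2}(w)$. By (5) and (6), its error is at most $C\epsilon^{k+1}Y^{(k+2)/2}$. Summing over steps and using (11) gives (12).

(b) Let $u_b=|v\cdot\nu|$ be the normal speed of an outgoing state $b$. If $b$ is visited from $z$, then (11) gives $Y(b)\le e^{CT}Y(z)$. Hence, for each fixed $\kappa\ge0$,

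$$Y(z)^\kappa e^{-H(z)}\le C'e^{-cY(b)},\qquad c=\tfrac12e^{-CT}.$$

Apply (10) to each of the $L$ steps, using volume preservation. For $\gamma\in\{0,1\}$ we get

$$\mathbb E\Big[Y^\kappa\sum_bu_b^{-\gamma}\Big]\le C'L\int_{\rm outgoing}e^{-cY}u^{1-\gamma}\,ds\,d\sigma\,dp\le C'L\epsilon\,\sigma(\Gamma)\le C'.\tag{13}$$

The second inequality uses $u\le C\sqrt Y$ and $Y\ge|p|^2/2$. Both claims follow from (12) and the case $\gamma=0$.

(c) Apply Lemmas 2–4 to the exact flows of the $H_i$ on $[0,T]$. Energy conservation keeps these runs bounded. So for almost every $z$ the exact run is regular, with $g(0)\ne E$ at every collision. We may also assume that the countably many numerical runs from $z$, with $\epsilon=T/L\le\epsilon_0$, are regular.

By Lemma 1(a), $\tilde H_i(s,\cdot)-H_i=O(\epsilon^k)$ in $C^2$ on compact sets, uniformly for $|s|\le\epsilon/2$. Suppose that the exact and numerical runs begin a flight at times and states $O(\epsilon^k)$ apart. Here a flight lasts until the next collision and may span many steps. By Gronwall's inequality, their free continuations and velocities stay $O(\epsilon^k)$ apart.

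Away from its collision times, the exact flight has positive distance from $\Gamma$. Near those times, its signed distance to $\Gamma$ changes at a rate bounded away from zero. The same then holds for the numerical flight. So the next numerical collision is within $O(\epsilon^k)$ of the exact one, in both time and state.

There, $f$ and any finite $g$ are $O(\epsilon^k)$-close in $C^2$, on bounded intervals, to the parabolas of the exact rule. The same branch is taken, and the simple root moves by $O(\epsilon^k)$. Induction over the finitely many collisions completes the proof. ∎

### 6.2 High Dimensions

Let $\operatorname{rej}=\mathbb E(1-e^{-\Delta})_+$ be the rejection probability at stationarity.

Call the target *$(D,M)$-local* if each $U_i$ is a finite sum of nonnegative smooth terms with the following properties:

- Each term involves at most $D$ coordinates.
- Each coordinate occurs in at most $D$ terms.
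- The derivatives of each term of orders $1,\dots,k+2$ are bounded by $M$.

This places no further restriction on the boundaries or the jump heights. By Cauchy–Schwarz, it implies (A) with a constant depending only on $D$ and $M$.

**Theorem 3.** *(a) For a $(D,M)$-local target with any piecewise Lipschitz boundary, and $\epsilon\le\epsilon_1$,*

$$\operatorname{rej}\le CTn\,\epsilon^{k-1}.$$

*Here $C$ and $\epsilon_1>0$ depend only on $D$, $M$ and the scheme.*

*(b) Fix a one-dimensional target that satisfies (A), has finitely many boundary points, and has finite moments of $U$ of all orders. For its $n$-fold product and $\epsilon\le\epsilon_0$,*

$$\operatorname{rej}\le C'\sqrt n\,\epsilon^k,$$

*and the expected number of collisions is at most $C'n$. Here $C'$ does not depend on $n$.*

*Proof of (a).* Let $Z=\int_Xe^{-H}$. Volume preservation and the triangle inequality give

$$\operatorname{rej}=\frac1{2Z}\int\big|e^{-H\circ\Phi^L}-e^{-H}\big|\le\frac L{2Z}\int\big|e^{-H\circ\Phi}-e^{-H}\big|.$$

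Split the last difference into three terms as in Theorem 2(a), now with $e^{-\tilde H}$ in place of $\tilde H$. Put

$$I=\int_{-\epsilon/2}^{\epsilon/2}\int_X|\partial_se^{-\tilde H}|\,dz\,ds.$$

The two endpoint terms together integrate to at most $I$. So does the middle term, because $z\mapsto z(s)$ preserves volume by Lemma 4. Hence

$$\operatorname{rej}\le L\int_{-\epsilon/2}^{\epsilon/2}\mathbb E\big[\,|\partial_s\tilde H|\,e^{H-\tilde H}\big]\,ds.\tag{14}$$

We next split $\tilde H-H$ into local parts. Write $e[V]=\tilde H-H$ for the system with potential $V$, and note that $e[0]=0$. Fix $U_i=\sum_\alpha\phi_\alpha$, and put

$$V_\alpha=\sum_{\beta\le\alpha}\phi_\beta,\qquad d_\alpha=e[V_\alpha]-e[V_{\alpha-1}].$$

Then $e[U_i]=\sum_\alpha d_\alpha$. Join two coordinates when they share a term. Let $B_j$ be the set of coordinates within graph distance $j$ of those of $\phi_\alpha$.

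One stage spreads dependence by at most one edge. So the states $z_l$ for $V_\alpha$ and for $V_{\alpha-1}$ agree outside $B_r$. Expand $d_\alpha$ into individual kinetic and potential summands. Those involving no coordinate of $B_r$ cancel. The others involve only coordinates in $B_{r+1}$, whose stage values depend only on the data and terms within $B_{2r+1}$.

Deleting all terms not contained in $B_{2r+1}$ therefore leaves $d_\alpha$ unchanged. The two remaining systems have boundedly many variables and bounded gradients. We may apply (4) to each, with $\rho\le C(1+\max_{a\in B_{2r+1}}|p_a|)$. Every coordinate lies in boundedly many of these balls. Summing over $\alpha$ gives, for all $i$ and $q$,

$$|\partial_s\tilde H_i|\le C\epsilon^{k-1}\sum_{a=1}^n(1+|p_a|)^{k+1},\qquad|\tilde H_i-H_i|\le\sum_{a=1}^n\omega(p_a),$$

where

$$\omega(x)=C\min\{\epsilon(1+|x|)^2,\ \epsilon^k(1+|x|)^{k+1}\}.$$

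The $p_a$ are independent standard normals. For small $\epsilon$, the first entry of the minimum gives $\mathbb E[(1+|p_a|)^{k+1}e^{\omega(p_a)}]\le C$. The second entry then gives $\mathbb Ee^{\omega}\le1+\mathbb E[\omega e^\omega]\le1+C\epsilon^k$. So (14) yields

$$\operatorname{rej}\le CLn\epsilon^ke^{Cn\epsilon^k}.$$

This proves the claim when $n\epsilon^k\le1$. Otherwise the claim follows from $\operatorname{rej}\le1$. ∎

*Proof of (b).* The function $\tilde H$ is a sum over coordinates, and the dynamics acts on each coordinate separately. Thus $\Delta$ is a sum of $n$ independent copies of the one-dimensional error $\Delta_1$. The collision count follows from Theorem 2(b).

Put $\eta=\mathbb E(1-e^{-\Delta_1/2})^2$. Volume preservation gives $\mathbb Ee^{-\Delta_1}=1$, so

$$\mathcal A:=\mathbb Ee^{-\Delta/2}=(1-\eta/2)^n.$$

Since $\min\{1,e^{-\Delta}\}\le e^{-\Delta/2}$, we have $\operatorname{rej}\ge1-\mathcal A$. Cauchy–Schwarz, applied to $\operatorname{rej}=\frac12\mathbb E[|1-e^{-\Delta/2}|(1+e^{-\Delta/2})]$, gives $\operatorname{rej}\le\sqrt{1-\mathcal A^2}$. Therefore

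$$1-e^{-n\eta/2}\le\operatorname{rej}\le\sqrt{n\eta}.\tag{15}$$

The involution $S$ shows that the two signs of $\Delta_1$ contribute equally to $\eta$. Hence $\eta\le\frac12\mathbb E\Delta_1^2$. By (12), it remains to prove $\mathbb E[Y^{k+2}N^2]\le C'$ in one dimension.

Suppose a collision $b$ is followed by the next one after time $\tau_b$. We claim that

$$u_b\le C'Y(\tau_b+\epsilon),\tag{16}$$

where $Y$ is evaluated at the initial state. By (6) and (11), the whole run satisfies $|v|+|\dot p|\le C'\sqrt Y$ and $|v-p|\le C'\epsilon Y$. If the next collision is at a different point of $\Gamma$, then $\tau_b\ge1/(C'\sqrt Y)$, and (16) follows. If it is at the same point, the velocity has changed sign. Then $u_b$ is at most the change in velocity, which is at most $C'(\sqrt Y\tau_b+\epsilon Y)$.

Let $\sum'$ range over the last collision of each of the $N$ steps that contain one. Sum (16), bounding the final collision by $C'\sqrt Y$. Since $\sum\tau_b\le T$ and $N\epsilon\le T$, we get $\sum'u_b\le C'Y$. By Cauchy–Schwarz,

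$$N^2\le\Big(\sum\nolimits'u_b\Big)\Big(\sum\nolimits'u_b^{-1}\Big)\le C'Y\sum_bu_b^{-1}.$$

The case $\gamma=1$ of (13) finishes the proof. ∎

## 7 Comparison with RHMC

One might try to reach high order more simply, by using the position step of RHMC as the drift of a high-order scheme. This fails even for affine walls. The first-order error of such splittings is discussed in [10, 17], and [7] derives the scaling $\epsilon\sim n^{-1/2}$ for leapfrog on potentials with kinks. The following bound covers every scheme and every number of steps.

**Theorem 4.** *Fix $T>0$ and a splitting scheme. Replace each drift by the position step of RHMC, run backward when its coefficient is negative. On the product of $n$ standard exponential distributions, with $\epsilon=T/L$, the stationary acceptance probability is at most $\exp(-cn/L^2)$. Here $c>0$ does not depend on $n$ or $L$.*

*Proof.* The method acts coordinatewise and preserves volume, so (15) applies. It suffices to prove $\eta\ge c/L^2$ in one dimension.

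The folding $(q,p)\mapsto(|q|,p\operatorname{sign}q)$ carries the ordinary scheme for the potential $|q|$ to the reflecting scheme, and it preserves energy. We work with the ordinary scheme. Put $B=\sum_l|c_l|\ge2$ and $y_0=2B^2T$. Start from $(q_0,-y)$, with

$$0<q_0<y_0T/2,\qquad y_0\le y\le y_0+1.$$

At every stage the momentum is within $BT$ of $-y$. So each step lowers the position by at least $y\epsilon/2$, and the final position is negative. Within a step, the position stays within $2By\epsilon$ of its starting value.

At most $8B+1$ steps start in $[-2By\epsilon,2By\epsilon]$, and they are consecutive. All earlier kicks occur at positive positions, and all later kicks at negative ones. For fixed $y$, the number of possible sign sequences at the kicks is therefore at most $B'L$, where $B'=2^{r(8B+1)+1}$.

Fix one sign sequence. The final momentum is then constant, and the final position is $q_0$ plus a constant. Since that position is negative,

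$$\Delta_1=\text{constant}-2q_0.$$

So the values of $q_0$ with $|\Delta_1|\le\delta$ have total length at most $B'L\delta$. Take $\delta=y_0T/(4B'L)$. Then $|\Delta_1|>\delta$ on at least half of the starting rectangle, where the density of $P$ is bounded below. Hence $\eta\ge c/L^2$. ∎

This target satisfies both parts of Theorem 3: extend $1+q$ from $q>0$ to a smooth nonnegative function that is constant for $q\le-1$. For fixed $T$ and a fixed acceptance rate in $(0,1)$, the step counts compare as follows.

| Method | Target | Steps per proposal |
|---|---|---|
| RHMC, or any fixed splitting of its updates | product of exponentials | $\Omega(n^{1/2})$ |
| Algorithm 1 with leapfrog | products as in Theorem 3(b) | $O(n^{1/4})$ |
| Algorithm 1 of order $k$ | products as in Theorem 3(b) | $O(n^{1/(2k)})$ |
| Algorithm 1 of order $k\ge2$ | $(D,M)$-local, any piecewise Lipschitz boundary | $O(n^{1/(k-1)})$ |

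These counts leave out the work done at collisions. For the product targets we can include it, since a collision involves one coordinate and only $O(n)$ are expected. Counting each scalar solve as one operation, a proposal costs $O(n^{1+1/(2k)})$ on average. RHMC costs $\Omega(n^{3/2})$ on the exponential target.

## 8 Conclusion

Reflection and refraction do not force a choice between volume preservation and high order. Conserving the Hamiltonian (2) at collisions gives a valid Metropolis proposal for piecewise Lipschitz boundaries. Under (A) and for small steps, the energy error of a step is $O(\epsilon^k)$, regardless of the boundary's shape or the number of collisions.

The method asks more of its user than RHMC does. Each piece of the potential must extend smoothly beyond its region. Each collision requires the first intersection of a curved path with the boundary, and one further scalar root, and these solves may need extra gradient evaluations. We have assumed that both are exact. Our bounds concern integration error and acceptance at stationarity, and we make no claim about mixing times.
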